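# The Cost of Order-Independent Solutions to Difference Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution to a system of difference constraints $x_i-x_j\le b$ has to be revised as constraints are added. When it receives only additions, the incremental algorithm of Ramalingam, Song, Joskowicz and Miller is *canonical*: its solution is determined by the set of constraints, whatever their order. Suppose there are $n$ variables, the constants are integers, and the final system can be solved within an interval of length $R$. Then that algorithm changes at most $nR$ values in total.

We show that, for $24\le R\le\sqrt n$, every canonical algorithm makes $\Omega(nR)$ changes on some sequence of $O(n)$ additions. In particular, $\Omega(n^{3/2})$ changes can be forced on inputs for which an order-dependent algorithm needs at most $n$. More generally, consider an algorithm, possibly randomized, that has at most $L$ possible solutions for each system. It needs $\Omega(nR/L)$ expected changes when $24L\le R\le\sqrt{nL}$. It needs $\Omega(n^2/L)$ changes when $L\le n/16$ and the constants may have $O(n)$ bits. Both trade-offs are tight for the class of inputs we use, a growing connected system of equations.

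The bounds are unconditional and rest on a theorem of Borsuk–Ulam type. The method also shows that if a list of named items is given increasing real labels determined by the list alone, then at most $n$ insertions can force $\Omega(n^{4/3})$ relabelings.

## 1 Introduction

Difference constraints describe the timing of events. In an interactive scheduling tool the user adds constraints one at a time and the tool displays a solution. Two properties are desirable. Few events should move when a constraint is added. And the schedule should be reproducible: entering the same constraints in another order should give the same result.

Ramalingam, Song, Joskowicz and Miller [14] gave an incremental algorithm whose running time is governed by the variables it changes and the constraints on them. On sequences of additions it maintains the shortest-path solution, so it has the second property. They observed that it may change more variables than necessary, and proposed propagating changes in both directions. Zhou and Müller [16] carried this out. Such a repair depends on the previous solution, so reproducibility is no longer guaranteed.

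One might hope to keep both properties by choosing a better distinguished solution. There are many candidates, since a rule may use the names of the variables, hash the constraints, and compute for as long as it likes. In this paper, we prove lower bounds that hold for all such rules. Call an algorithm *$L$-valued* if it has at most $L$ possible solutions for each system, and *canonical* if $L=1$. All constants are integers, and $R$ bounds the length of an interval in which the final system can be solved. We obtain the following results.

* For $24L\le R\le\sqrt{nL}$, every $L$-valued algorithm makes $\Omega(nR/L)$ expected changes on some sequence of $O(n)$ additions (Theorems 7 and 8). Thus, for $24\le R\le\sqrt n$, **the algorithm of [14] makes the fewest changes of any canonical algorithm in the worst case, up to a constant factor.**
* For $L\le n/16$ and constants of $O(n)$ bits, every $L$-valued algorithm makes $\Omega(n^2/L)$ changes on some sequence of $O(n)$ additions (Theorem 6). A canonical algorithm then saves only a constant factor over rewriting the whole solution at every step.
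* For $3\le R\le n^{1/3}$, canonical algorithms need $\Omega(nR)$ changes even if all constraints have the form $x_u-x_v\le-1$. Here the number of constraints may be quadratic. The bound for list labeling follows from the same argument (Theorem 10).

The first two results use only a connected system of equations that grows over time. Both bounds are attained on that class (Theorem 3).

It is essential that there are no deletions. With deletions, an adversary could repeat one expensive step forever. With additions alone, it must find many expensive steps along a single increasing sequence of systems.

Section 2 collects background material, and Section 3 defines the model and gives the upper bounds. Section 4 develops the main tool and proves the bound for large constants, which is the simplest case. Section 5 treats small constants, and Section 6 treats precedence constraints and lists. Section 7 reviews earlier work and Section 8 lists open questions.

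## 2 Preliminaries

The variables are $x_v$ for $v\in V=\{1,\dots,n\}$, and we identify $x_v$ with $v$. A *system* is a finite set of constraints $x_u-x_v\le b$ with $b$ an integer. A *solution* is a function $D:V\to\mathbb R$ satisfying them all, and a system that has one is *feasible*. The *equation* $x_u-x_v=b$ is the pair of constraints $x_u-x_v\le b$ and $x_v-x_u\le-b$.

The constraint graph has an edge $v\to u$ of length $b$ for each constraint $x_u-x_v\le b$. Add a source with an edge of length zero to every variable. In a feasible system the distances from the source form a solution, the *shortest-path solution* (see [14]).

**Definition 1 (Span)** *The span of a feasible system is the least $R$ such that some solution takes all its values in an interval of length $R$.*

We use one result from topology.

**Theorem 1 (Dold [9]. See also [11, Section 6.2])** *Let $p$ be prime. There is no continuous equivariant map from an $r$-connected $\mathbb Z_p$-space to a sphere of dimension at most $r$ on which $\mathbb Z_p$ acts freely.*

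We will apply it to the join of $n$ copies of a $p$-point set, which is $(n-2)$-connected [11].

The following standard expander argument keeps our systems sparse.

**Theorem 2** *There is a graph $H$ on $V$ with $O(n)$ edges and the following property. For every $S\subseteq V$ with $|S|\ge n/16$, the induced subgraph $H[S]$ has a unique component $K(S)$ with at least $n/24$ vertices. If also $S\subseteq S'$, then $K(S)\subseteq K(S')$.*

**Proof**
Let $\beta=1/48$. Take $2n/\beta^2$ independent uniformly random ordered pairs as edges, discarding loops and repetitions. Two given disjoint sets of size at least $\beta n$ have no edge between them with probability at most $(1-\beta^2)^{2n/\beta^2}\le e^{-2n}$. There are at most $3^n$ pairs of disjoint sets. So we can fix an $H$ in which every two disjoint sets of size at least $\beta n$ are joined by an edge.

Let $|S|\ge3\beta n$. Suppose every component of $H[S]$ has fewer than $\beta n$ vertices. Then some union of components has size in $[\beta n,2\beta n)$. It has no edge to the rest of $S$, which has more than $\beta n$ vertices, a contradiction. Hence some component has at least $\beta n$ vertices. Fewer than $\beta n$ vertices of $S$ lie outside it, so it is unique and has more than $2\beta n=n/24$ vertices. The last assertion follows from uniqueness. $\square$

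We fix $H$ for the rest of the paper.

## 3 The Problem

The system is initially empty. Constraints are added one at a time, and the system remains feasible throughout. After each addition the algorithm must hold a solution, without knowing the later additions. The *cost* of an addition is the number of variables whose values change, which is the parameter $|\Delta|$ of [14]. The cost of a sequence is the sum of the costs of its additions. It is a lower bound on the running time of any algorithm that stores its solution explicitly. The span of a sequence is the span of its final system.

**Definition 2 ($L$-valued Algorithm)** *An algorithm is $L$-valued if for each feasible system $C$ there is a set $\Phi(C)$ of at most $L$ solutions such that, whenever the constraints added so far form the set $C$, the algorithm holds a member of $\Phi(C)$. This must be true for every order of the additions and every outcome of the algorithm's random choices. A $1$-valued algorithm is canonical.*

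For example, an algorithm is $2^b$-valued if its solution is determined by the current system together with $b$ further bits. These bits may be random or may record history. No restriction is placed on $\Phi$. In particular, it may treat logically equivalent systems differently.

**Definition 3 (Connected Sequence)** *A sequence of additions is connected if it consists of equations, the two constraints of each equation are added consecutively, and every equation after the first shares a variable with an earlier one.*

An unrestricted algorithm handles a connected sequence at cost at most $n$. It gives each variable its forced value on first appearance and never changes it again. The following simple upper bounds are the ones we will match.

**Theorem 3**

*(a) The algorithm of [14] is canonical on sequences of additions, and has cost at most $nR$ on every sequence of span at most $R$.*

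*(b) Some deterministic $L$-valued algorithm has cost at most $n+nR/L$ on every connected sequence of span at most $R$.*

*(c) Some deterministic $L$-valued algorithm has cost at most $n+n^2/L$ on every connected sequence.*

**Proof**
(a) The algorithm starts with all values zero. Its update takes the shortest-path solution of the old system to that of the new one [14, equations (1) and (2)]. Each value is therefore a nonincreasing integer. If some solution lies in an interval of length $R$, every path in the constraint graph has length at least $-R$. So each value changes at most $R$ times.

(b) Given a nonempty system $C$, turn each constraint into an equation. Suppose these equations are feasible and connect the set $K$ of variables occurring in them. This holds at every step of a connected sequence. Let $\Phi(C)$ consist of the solutions of the equations that vanish outside $K$ and whose maximum on $K$ lies in $\{0,\dots,L-1\}$. For every other system, use the shortest-path solution.

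The algorithm keeps the values on the previous $K$ if $\Phi(C)$ allows this. Otherwise, and at the first step, it *resets* by choosing the solution with maximum $0$. From one reset to the next the span grows by at least $L$. So there are at most $R/L$ resets after the first step, each of cost at most $n$. All other changes occur when a variable first appears.

(c) Divide $V$ into $L$ groups of size at most $\lceil n/L\rceil$. Proceed as in (b), but let $\Phi(C)$ have one solution for each group meeting $K$: the one in which the least variable of $K$ in that group has value $0$. The algorithm chooses a group at the first step and keeps it. The least variable changes at most $\lceil n/L\rceil-1\le n/L$ times. $\square$

## 4 A Simple $\Omega(n^2/L)$ Lower Bound

### Layouts and Offsets

A connected system of equations fixes the relative positions of its variables. The algorithm chooses only a common offset, and changing that offset is expensive.

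A *layout* is a partial function $q:V\to\mathbb Z$. It is *large* if its domain has at least $n/16$ elements. For partial functions, $q\subseteq q'$ means that $q'$ extends $q$, and a *chain* is a family totally ordered by $\subseteq$. We write $q+t$ for the result of adding $t$ to every value of $q$.

**Definition 4 (Offsets)** *Let $q$ be a large layout with domain $S$. The system $E(q)$ consists of the equations*
$$x_u-x_v=q(u)-q(v)\qquad\text{for all edges }\{u,v\}\text{ of }H[K(S)].$$
*For any solution $D$ of $E(q)$, the number $D(v)-q(v)$ is the same for all $v\in K(S)$. It is called the offset of $D$ at $q$. Given an $L$-valued algorithm, $\Lambda(q)$ denotes the set of offsets at $q$ of the members of $\Phi(E(q))$. If $q$ is not large, we put $\Lambda(q)=\emptyset$.*

**Theorem 4**

*(a) $|\Lambda(q)|\le L$, and $\Lambda(q+t)=\Lambda(q)-t$ for every integer $t$.*

*(b) For any large layouts $q_0\subseteq q_1\subseteq\dots\subseteq q_r$ there is a connected sequence of $O(n)$ additions passing through $E(q_0),\dots,E(q_r)$. The part up to $E(q_i)$ depends only on $q_0,\dots,q_i$. The span is at most $\max q_r-\min q_r$.*

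*(c) If the algorithm's offsets at $q_i$ and $q_j$ differ, where $i<j$, then the additions between $E(q_i)$ and $E(q_j)$ cost at least $n/24$.*

**Proof**
(a) The systems $E(q+t)$ and $E(q)$ are identical.

(b) By Theorem 2 the graphs of the systems $E(q_i)$ form an increasing sequence of connected subgraphs of $H$. To reach the next one, repeatedly add its least missing edge that touches the current graph, starting from the least edge of the first. The values of $q_r$ satisfy all the equations.

(c) The two solutions differ at every variable of $E(q_i)$. $\square$

We say that the adversary *visits* the layouts $q_0,\dots,q_r$. Its aim is to force many changes of offset.

### Balancing the Algorithm's Choices

Let $p$ be prime. A *placement* is a partial function $\sigma:V\to\mathbb Z_p$. For an integer $t$, let $\sigma-t$ be obtained by subtracting $t$ modulo $p$ from every value. If $\mu$ is a probability distribution on placements, $\mu-t$ denotes the distribution of $\sigma-t$ for $\sigma\sim\mu$. There are finitely many placements, so the distributions form a simplex.

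The next theorem is our main tool. It produces a single chain, cut into $k$ stages, such that a prescribed test cannot distinguish any stage from its rotations.

**Theorem 5 (Balancing)** *Let $p$ be prime and let $k,d\ge1$ be integers with $n\ge\max(4p,\,2pkd)$. Let $F_1,\dots,F_k$ be continuous functions from distributions on placements to $\mathbb R^d$. Then there are placements $\sigma_0\subseteq\dots\subseteq\sigma_k$ and distributions $\mu_1,\dots,\mu_k$ such that:*

*(a) the support of $\mu_c$ is a chain of placements $\sigma$ with $\sigma_{c-1}\subseteq\sigma\subseteq\sigma_c$;*

*(b) $F_c(\mu_c-t)$ is the same for all integers $t$;*

*(c) $\sigma_0$ maps at least $n/(8p)$ variables to each residue.*

**Proof**
Let $X$ be the space of nonnegative arrays $w=(w_{v,r})$, indexed by $v\in V$ and $r\in\mathbb Z_p$, that have at most one nonzero entry for each $v$ and whose largest entry is $k+1$. Rescaling the entries to have sum $1$ identifies $X$ with the join of $n$ copies of $\mathbb Z_p$. Thus $X$ is $(n-2)$-connected. Let $\mathbb Z_p$ act on $X$ by $(Tw)_{v,r}=w_{v,r+1}$.

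For $0\le\tau\le k+1$, let $\sigma_w(\tau)$ be the placement that maps $v$ to $r$ when $w_{v,r}>k+1-\tau$. These placements increase with $\tau$. For $c=1,\dots,k$, let $\mu_{w,c}$ be the distribution of $\sigma_w(\tau)$ for $\tau$ uniform in $[c,c+1]$. Then $\mu_{T^tw,c}=\mu_{w,c}-t$. The set of $\tau$ with $\sigma_w(\tau)\ne\sigma_{w'}(\tau)$ has measure at most $\|w-w'\|_1$, so $\mu_{w,c}$ is continuous in $w$.

Put $s=\lfloor n/(4p)\rfloor\ge n/(8p)$ and $g_{v,r}=\max(0,w_{v,r}-k)$. Let $N=kd+2s$, and define the continuous map $G:X\to\mathbb R^N$ by
$$G(w)=\Big(F_1(\mu_{w,1}),\ \dots,\ F_k(\mu_{w,k}),\ \big(\textstyle\sum_v v^jg_{v,0}\big)_{0\le j<2s}\Big).$$

We claim that $G(T^tw)$ is independent of $t$ for some $w$. If not, take the tuple $(G(T^tw))_{t\in\mathbb Z_p}$, subtract the mean of its $p$ components from each component, and normalize. This is a continuous equivariant map from $X$ to the unit sphere of
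$$\{(y_t)\in(\mathbb R^N)^p:\ \textstyle\sum_ty_t=0\}.$$
Cyclic shifts act freely on this sphere because $p$ is prime. Since $(p-1)N<pkd+2ps\le n$, its dimension $(p-1)N-1$ is at most $n-2$. This contradicts Theorem 1.

Fix such a $w$. Set $\sigma_c=\sigma_w(c+1)$ and $\mu_c=\mu_{w,c}$. Properties (a) and (b) hold by construction.

For (c), observe that $\sigma_0(v)=r$ exactly when $g_{v,r}>0$. For each $j<2s$, the sum $\sum_vv^jg_{v,r}$ is independent of $r$. For $j=0$ it is positive, since some $g_{v,r}$ equals $1$. Fix distinct residues $r,r'$ and put $e_v=g_{v,r}-g_{v,r'}$. Then $e_v>0$ exactly when $\sigma_0(v)=r$, the sequence $(e_v)$ is not zero, and
$$\textstyle\sum_vP(v)e_v=0\qquad\text{for every polynomial }P\text{ of degree less than }2s.$$
If the nonzero terms of $(e_v)$ had fewer than $2s$ sign changes, we could choose such a $P$ with the same sign as every nonzero $e_v$, making the sum positive. So there are at least $2s$ sign changes, and hence at least $s$ positive terms. $\square$

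### The Bound for Large Constants

We give each variable two possible positions. They are chosen so that switching all variables to their other positions changes every available offset. Balancing then shows that no offset survives a stage.

**Theorem 6** *Let $L\le n/16$. For every $L$-valued algorithm there is a connected sequence of $O(n)$ additions, with constants of $O(n)$ bits, whose cost is at least*
$$\Big\lfloor\frac n{16L}\Big\rfloor\cdot\frac n{24}$$
*for every outcome of the algorithm's random choices.*

**Proof**
Take $p=2$ and $W=2L^2n3^n$. Choose $a_v(0),a_v(1)$, for $v\in V$, independently and uniformly from $\{1,\dots,W\}$. A placement $\sigma$ gives a layout $a^\sigma$ with the same domain, defined by $a^\sigma(v)=a_v(\sigma(v))$.

Fix a nonempty domain $S$ and a real number $z$. By Theorem 4(a), each line $\{q+t:t\in\mathbb Z\}$ contains at most $L$ layouts having $z$ among their offsets. At most $nW^{|S|-1}$ such lines meet $\{1,\dots,W\}^S$, since each contains a point of this cube with some coordinate equal to $1$. So a uniformly random $q$ in the cube satisfies $z\in\Lambda(q)$ with probability at most $Ln/W$.

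For fixed $\sigma$, the layouts $a^\sigma$ and $a^{\sigma-1}$ are independent and uniform. Their offset sets therefore meet with probability at most $L^2n/W$. There are $3^n$ placements, so we can fix $a$ such that
$$\Lambda(a^\sigma)\cap\Lambda(a^{\sigma-1})=\emptyset\qquad\text{for every }\sigma.\tag1$$

For a distribution $\mu$ define
$$\theta_\mu(z)=\max\Big(0,\ \Pr_{\sigma\sim\mu}[z\in\Lambda(a^\sigma)]-\tfrac12\Big).$$
These probabilities sum over $z$ to at most $L$, so $\theta_\mu$ is nonzero at fewer than $2L$ points. Apply Theorem 5 with $k=\lfloor n/(16L)\rfloor$, $d=4L$, and
$$F_c(\mu)=\big(\textstyle\sum_zz^j\theta_\mu(z)\big)_{0\le j<4L}.$$
This function is continuous, as only finitely many $z$ occur in the sets $\Lambda(a^\sigma)$.

The function $\theta_{\mu_c}-\theta_{\mu_c-1}$ is supported on fewer than $4L$ points, and its first $4L$ moments vanish. A Vandermonde matrix is nonsingular, so the function is zero. By (1), $\theta_{\mu_c}(z)$ and $\theta_{\mu_c-1}(z)$ cannot both be positive. Hence $\theta_{\mu_c}=0$. In particular, no $z$ belongs to $\Lambda(a^\sigma)$ for every $\sigma$ in the support of $\mu_c$.

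The adversary visits $a^\sigma$ for all $\sigma$ in the supports of $\mu_1,\dots,\mu_k$, in increasing order. These layouts form a chain by Theorem 5(a) and are large by Theorem 5(c). The offset changes within each of the $k$ supports, and Theorem 4 gives the result. $\square$

## 5 A Lower Bound for Small Constants

The union bound behind (1) needs exponentially large numbers. We now replace it by a different argument.

Suppose for a moment that the variables occupy an interval of positions, and that a canonical algorithm chooses the value at the left end from the length of the interval alone. Extend the interval by one position, either to the left or to the right. The left end receives the same value in both cases, so in one of them all the old variables move. Repeating this forces one change of offset per unit of span.

A real algorithm can distinguish the two extensions by the names of the variables and by the constraint graph. To remove this advantage, we place the variables on a circle and reveal a growing arc. Theorem 5 makes all arcs of a given length look alike in the one respect that we need.

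### Windows

For a placement $\sigma$ and integers $l$ and $1\le h\le p$, define a layout $\sigma[l,h]$ as follows. It maps $v$ to the integer in the *window* $\{l,\dots,l+h-1\}$ that is congruent to $\sigma(v)$. It is undefined at $v$ if $\sigma(v)$ is undefined or there is no such integer. Extending the placement or enlarging the window extends the layout. For every integer $t$,
$$(\sigma-t)[l,h]=\sigma[l+t,h]-t.\tag2$$

### The Adversary

**Theorem 7** *Let $k,L\ge1$ be integers with $n\ge96k^2L$. For every $L$-valued algorithm there is a connected sequence of $O(n)$ additions, of span less than $24kL$, whose expected cost is at least $kn/48$.*

**Proof**
Put $M=6L$. By Bertrand's postulate there is a prime $p$ with $2kM<p\le4kM=24kL$. For $c=0,\dots,k$ let $h_c=p-(k-c)M$. Thus $p/2<h_c\le p$.

(a) We first choose the tests. For a distribution $\mu$ let
$$\nu_{c,\mu}(l,z)=\Pr_{\sigma\sim\mu}\big[z\in\Lambda(\sigma[l,h_c])\big].$$
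For each $l$ we have $\sum_z\nu_{c,\mu}(l,z)\le L$. Define
$$F_c(\mu)=\max_{z:\ \lfloor z\rfloor\equiv0\ (\mathrm{mod}\ M)}\ \sum_{l=0}^{2M-1}\nu_{c,\mu}(l,z).$$
Only finitely many $z$ occur in the offset sets involved. So $F_c$ is a maximum of finitely many linear functions of $\mu$, and is continuous. Since $n\ge96k^2L\ge\max(4p,2pk)$, Theorem 5 applies with $d=1$. Let $\sigma_c$ and $\mu_c$ be as it provides, and write $\nu_c$ for $\nu_{c,\mu_c}$.

(b) We next show that, for every real $z$ and every set $J$ of $M$ consecutive integers,
$$\sum_{l\in J}\nu_c(l,z)\le M/2.\tag3$$
By (2) and Theorem 4(a), $\Lambda((\sigma-t)[l,h_c])=\Lambda(\sigma[l+t,h_c])+t$. Therefore
$$F_c(\mu_c-t)=\max_{z:\ \lfloor z\rfloor+t\equiv0\ (\mathrm{mod}\ M)}\ \sum_{l=t}^{t+2M-1}\nu_c(l,z).\tag4$$
This quantity has the same value $\gamma$ for every integer $t$. Choose a maximizing $z$ in (4) for each of $t=0,\dots,M-1$. These numbers are distinct, since their integer parts differ modulo $M$. Hence
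$$M\gamma\le\sum_{l=0}^{3M-2}\sum_z\nu_c(l,z)\le3ML,$$
and $\gamma\le3L=M/2$. Now, given $z$ and $J$, choose $t$ with $\min J-M<t\le\min J$ and $\lfloor z\rfloor+t\equiv0\pmod M$. Then $J\subseteq\{t,\dots,t+2M-1\}$, and (3) follows from (4).

(c) We now describe a random chain of layouts, chosen independently of the algorithm's random choices. The adversary sets $l_0=0$ and visits $\sigma_0[l_0,h_0]$. In round $c=1,\dots,k$ it does the following.

1. It chooses $l_c$ uniformly from $\{l_{c-1}-M+1,\dots,l_{c-1}\}$.
2. It visits $\sigma[l_c,h_c]$ for every $\sigma$ in the support of $\mu_c$, in increasing order.
3. It visits $\sigma_c[l_c,h_c]$.

Since $h_c=h_{c-1}+M$, each window contains the previous one, so the layouts form a chain. By Theorem 5(c) each has at least $(p/2)\cdot n/(8p)=n/16$ variables and is large. Theorem 4(b) turns the chain into a connected sequence of $O(n)$ additions with span at most $p-1<24kL$.

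(d) Condition on everything that happens before round $c$, including the algorithm's random choices so far. This fixes its offset $z$ at $\sigma_{c-1}[l_{c-1},h_{c-1}]$. By (3), at most half of the $M$ choices of $l_c$ have $\nu_c(l_c,z)=1$. For every other choice, round $c$ visits a layout whose offset set excludes $z$, and so costs at least $n/24$ by Theorem 4(c).

Each round thus has expected cost at least $n/48$. Some fixed choice of $l_1,\dots,l_k$ therefore gives expected total cost at least $kn/48$. $\square$

### Consequences

**Theorem 8** *Consider sequences of $O(n)$ additions with span at most $R$, and the least worst-case expected cost that a class of algorithms can achieve on them.*

*(a) For $24\le R\le\sqrt n$, this cost is $\Theta(nR)$ for canonical algorithms.*

*(b) For $24L\le R\le\sqrt{nL}$, this cost is $\Theta(nR/L)$ for $L$-valued algorithms if the sequences are required to be connected. The lower bound also holds without that requirement.*

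**Proof**
Take $k=\lfloor R/(24L)\rfloor\ge R/(48L)$, with $L=1$ for (a). Then $96k^2L\le R^2/(6L)\le n$, so Theorem 7 gives the lower bounds. Theorem 3 gives the upper bounds. $\square$

By Theorem 3(a) and the analysis in [14], the algorithm of [14] takes total time $O(Rn\log n)$ on the sequences of part (a). Its running time is thus within a factor $O(\log n)$ of the best possible for a canonical algorithm that stores its solution explicitly.

We may also take $k=\lfloor\sqrt{n/(96L)}\rfloor$ in Theorem 7, for $L\le n/96$. This gives amortized cost $\Omega(\sqrt{n/L})$ per addition with constants of magnitude $O(n)$. So an algorithm whose solution is determined by the system and $b$ further bits needs $b\ge(1-o(1))\log_2n$ to achieve amortized cost $n^{o(1)}$. On connected sequences, $\lceil\log_2n\rceil$ bits give total cost $O(n)$ by Theorem 3(c).

## 6 Handling Precedence Constraints

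Equations create cycles of length zero, which force many variables to move together. We now show that canonical algorithms also pay a polynomial price when the constraint graph is acyclic and every constant is $-1$.

**Definition 5 (Numbering Rule)** *A numbering rule assigns to each layout $q$ a real labeling $\Psi(q)$ of its domain, such that $\Psi(q+t)=\Psi(q)$ for all integers $t$, and $q(u)<q(v)$ implies $\Psi(q)(u)<\Psi(q)(v)$.*

The cost of a step $q\subseteq q'$ is the number of variables in the domain of $q$ whose labels change.

**Theorem 9** *Let $R$ be an integer with $3\le R\le n^{1/3}$. Every numbering rule has total cost at least $nR/288$ along some chain of layouts whose values lie among $R$ consecutive integers.*

**Proof**
Choose an odd prime $p$ with $R/2<p\le R$. Put $k=(p-1)/2$ and $h_c=2c+1$. Let $y(q,j)$ be the least label, under $\Psi(q)$, of a variable at position $j$. If there is none, let $y(q,j)=0$. Apply Theorem 5 with $d=p$ and
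$$F_c(\mu)=\big(\mathbb E_{\sigma\sim\mu}\ y(\sigma[0,h_c],j)\big)_{0\le j<p}.$$
This is allowed because $\max(4p,2pkd)\le p^3\le n$. By (2) and the translation invariance of $\Psi$, for each $0\le j<p$,
$$\mathbb E_{\sigma\sim\mu_c}\ y(\sigma[l,h_c],\,l+j)\quad\text{is independent of }l.\tag5$$

Start the chain at $\sigma_0[0,1]$. Suppose that round $c$ begins at $q=\sigma_{c-1}[l,h_{c-1}]$. Consider two continuations, one for each $l'\in\{l-2,l\}$. The continuation for $l'$ visits $\sigma[l',h_c]$ for all $\sigma$ in the support of $\mu_c$, in increasing order, and ends at $\sigma_c[l',h_c]$.

We claim that every variable $v$ of $q$ changes its label on at least one continuation. Suppose instead that $v$ keeps the label $z$ on both, and let $i=q(v)$. Position $i-1$ lies in the window starting at $l-2$, and position $i+1$ lies in the window starting at $l$. Both positions are occupied, by Theorem 5(c). So for every $\sigma$ in the support of $\mu_c$,
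$$y(\sigma[l-2,h_c],\,i-1)\ <\ z\ <\ y(\sigma[l,h_c],\,i+1).$$
Taking expectations contradicts (5) for $j=i+1-l$, which lies between $1$ and $h_c-2$. This proves the claim.

The layout $q$ has at least $(2c-1)n/(8p)$ variables. One of the two continuations costs at least half that much, and we take it. Since $k\ge p/3$, the total cost is at least
$$\sum_{c=1}^k\frac{(2c-1)n}{16p}=\frac{k^2n}{16p}\ge\frac{np}{144}\ge\frac{nR}{288}.\qquad\square$$

**Theorem 10**

*(a) Let $R$ be an integer with $3\le R\le n^{1/3}$. Every canonical algorithm has cost at least $nR/288$ on some sequence of constraints of the form $x_u-x_v\le-1$ with span less than $R$.*

*(b) Suppose each list of distinct items from $\{1,\dots,n\}$ is assigned strictly increasing real labels, determined by the list alone. Then some sequence of at most $n$ insertions into an initially empty list causes $\Omega(n^{4/3})$ relabelings.*

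**Proof**
(a) For a layout $q$, let $P(q)$ consist of the constraints $x_u-x_v\le-1$ for all $u,v$ with $q(u)<q(v)$. The algorithm's solutions of these systems define a numbering rule. If $q\subseteq q'$ then $P(q)\subseteq P(q')$, and the values of $q$ satisfy $P(q)$. Apply Theorem 9, and add the constraints along the resulting chain one at a time. Subdividing a step cannot lower its cost.

(b) Turn a layout into a list by sorting on position and breaking ties by name. The labels of this list define a numbering rule, and extending the layout inserts items into the list. Apply Theorem 9 with $R=\lfloor n^{1/3}\rfloor$. $\square$

Part (a) matches Theorem 3(a), although its sequence may contain quadratically many constraints. In part (b), a labeling that may depend on history needs no relabelings at all, since each new item can take a real number between the labels of its neighbors.

## 7 Previous Work

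### Constraint Systems and Orderings

The incremental problem and the cost measure come from Ramalingam et al. [14]. They give an example in which their update is larger than necessary. Zhou and Müller [16] use bidirectional search, following Alpern et al. [2], to obtain a running time bounded in terms of the size of the change. These results concern single updates by particular algorithms.

For polynomially bounded integer constants, the incremental minimum-cost flow algorithm of Chen et al. [8] detects the first negative cycle in almost-linear total time. Theorem 8 shows that explicitly maintaining a canonical solution is polynomially harder than this.

For topological orders, Ramalingam and Reps [13] show that $\Omega(n\log n)$ reorderings can be forced on any algorithm. Haeupler et al. [10] prove an $\Omega(n\sqrt m)$ bound for $m$ additions, for algorithms that reorder only vertices between the ends of the new arc. Their restriction is incomparable with ours. For list labeling with polynomially many labels, the deterministic amortized cost is $\Theta(\log n)$; see Babka et al. [4].

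### History Independence

Canonical algorithms correspond to the deterministic case of strong history independence, introduced by Naor and Teague [12]. We impose the condition only on the solution, and only under additions. Sundar and Tarjan [15] and Andersson and Ottmann [3] prove polynomial lower bounds for uniquely represented dictionaries in search-tree and pointer models. Bender et al. [5] prove a tight $\Theta(\log^{3/2}n)$ bound for randomized history-independent list labeling in arrays of linear size. Their items are identified only by rank. In Theorem 10(b), the labels are arbitrary reals and may depend on the names of the items.

The closest argument that we know is that of Berger et al. [6], for memoryless assignment of workers to tasks. They use Ramsey's theorem to find inputs on which an arbitrary rule ignores names, and then shift the input. This gives one expensive step, in a universe of tower size. Sections 5 and 6 share the idea of neutralizing the names and then shifting. Theorem 5 obtains only an averaged form of symmetry, but it does so with polynomially many variables and at all stages of one chain simultaneously.

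Equalizing several quantities by a $\mathbb Z_p$ version of the Borsuk–Ulam theorem is a classical method [11]. Alon's necklace splitting theorem [1] is a well-known example, and the application of Dold's theorem inside our Theorem 5 follows the standard pattern. Chase et al. [7] use Borsuk–Ulam arguments to bound the number of possible outputs of replicable learning algorithms, a parameter analogous to our $L$. We know of no earlier superlinear lower bound on the total number of changes that applies to all canonical solutions of a growing connected system of equations.

## 8 Extensions

On connected sequences, the optimal cost of a canonical algorithm is now known to be $\Theta(nR)$ for $24\le R\le\sqrt n$, and $\Theta(n^2)$ for constants of $O(n)$ bits. We have not determined it in between. For span $n$, our bounds are $\Omega(n^{3/2})$ and $O(n^2)$. The square root arises because Theorem 5 spends $p-1$ dimensions on each of about $p$ stages.

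Theorem 10 concerns canonical algorithms only, and part (a) uses dense systems. It would be useful to extend it to $L$-valued algorithms and to $O(n)$ constraints. It also counts changed values. We do not know whether a polynomial amortized bound holds when only changes in the relative order of the variables are counted.

Finally, the hard sequence must depend on the algorithm, because a canonical algorithm can return one fixed assignment whenever that assignment is a solution. Our proofs establish that the sequence exists. Whether it can be found with polynomially many calls to the algorithm is open.
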